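# MULTISTAGE NONPARAMETRIC ESTIMATION WITH ASSIGNED RISK

Claude

*Autonomous unpublished manuscript*

A periodic signal in white noise is to be estimated with mean integrated squared error at most $\varepsilon(1+o(1))$. Its Fourier coefficients lie in an $\ell_p$ body of unknown radius and unknown smoothness $\alpha\in[\gamma,\beta]$; the case $p=2$ is the Sobolev scale. Call an estimator sharp if no moment of its stopping time asymptotically exceeds that of the best fixed sample size for the known class. Let $\kappa=(1/p-1/2)_+<\gamma<\beta$. Sharp estimators exist iff $\beta<2\gamma-\kappa$, and in this range we find how many stages of sampling they need. Two stages suffice iff $p$ is an even integer and $\beta<\gamma p/(p-1)$. In all other cases with $p\ge2$ the answer is three. For $p<2$ it is $(1+o(1))\ln\ln(1/\varepsilon)/\ln(\gamma/\kappa)$, and any fixed number of stages costs a power of $1/\varepsilon$, whose exponent is found exactly.

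*Key words and phrases.* Assigned risk, two-stage sampling, adaptation, Besov body, stable law.

## 1. Introduction

Suppose that we observe $dY(t)=f(t)\,dt+dW(t)$, where $W$ is a standard Wiener process and $f$ has period one. One period counts as one observation. Efromovich (1995) studied how soon one can stop if the mean integrated squared error (MISE) has to be at most $\varepsilon(1+o(1))$ over a Sobolev class of unknown order $\alpha$ and unknown radius. He proved that ignorance of the class is asymptotically free when $\gamma<\alpha\le2\gamma$ for a given $\gamma\ge1/2$, and that this range cannot be enlarged.

His stopping rule may inspect the data about $\gamma\ln^2(1/\varepsilon)$ times. For a normal mean, Stein (1945) needed only a pilot sample and one further sample. We ask how many stages the nonparametric problem requires. The answer turns out to depend on the exponent $2$ in the definition of the Sobolev class.

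Let $\theta_1,\theta_2,\dots$ be the coefficients of $f$ in the trigonometric basis, or in any other orthonormal basis $\{\varphi_j\}$ of $L_2(0,1)$. Fix a known $p\in(0,\infty]$, put $q=\min(p,2)$ and $\kappa=1/q-1/2$, and for $\alpha>\kappa$ define

$$
\mathscr F(\alpha,Q)=\{f:\ \|\theta\|_\alpha^2\le Q\},\qquad 
\|\theta\|_\alpha=\big\|(j^{\alpha+1/2-1/p}\theta_j)_{j\ge1}\big\|_{\ell_p}. \tag{1.1}
$$

For $p=2$ this is the Sobolev class, up to a rescaling of $Q$ and asymptotically equivalent weights. For $p=1$ it is a ball of a weighted Wiener algebra, and for $p=\infty$ a hyperrectangle. In a sufficiently regular wavelet basis, $\|\cdot\|_\alpha$ is a norm of the Besov space $B^\alpha_{p,p}$ (a quasi-norm if $p<1$). If $\alpha$ and $Q$ are known, the required sample size is asymptotically

$$
n^*(\alpha,Q,\varepsilon)=Q^{1/(2\alpha)}(P_\alpha/\varepsilon)^{1+1/(2\alpha)}. \tag{1.2}
$$

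Here $P_\alpha$, defined in (2.1), is the analogue of the constant of Pinsker (1980).

We use the following terminology. Given $\kappa<\gamma<\beta$, a family of sequential estimators $(\hat f,\tau)$ indexed by $\varepsilon$ is *sharp* if, for every $Q>0$ and $r\ge1$,

$$
\limsup_{\varepsilon\to0}\ \sup_{f\in\mathscr F(\gamma,Q)}\varepsilon^{-1}E_f\|\hat f-f\|^2\le1, \tag{1.3}
$$

$$
\limsup_{\varepsilon\to0}\ \sup_{\gamma\le\alpha\le\beta}\ \sup_{f\in\mathscr F(\alpha,Q)}E_f\{(\tau/n^*(\alpha,Q,\varepsilon))^r\}\le1. \tag{1.4}
$$

Since the classes are nested, (1.3) covers every $\alpha\ge\gamma$. An estimator has *$K$ stages* if $\tau=n_K$, where $n_1\le\dots\le n_K$, the size $n_1$ does not depend on the data, and $n_{i+1}$ is determined by the first $n_i$ observations. Randomization is allowed.

Sharp estimators exist iff

$$
\beta<2\gamma-\kappa. \tag{1.5}
$$

Our main result is that, under (1.5), the least number of stages of a sharp estimator is

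$$
\begin{cases}
2,& p\text{ an even integer and }\beta<\gamma p/(p-1),\\
3,& \text{all other cases with }2\le p\le\infty,\\
(1+o(1))\,\dfrac{\ln\ln(1/\varepsilon)}{\ln(\gamma/\kappa)},& 0<p<2.
\end{cases} \tag{1.6}
$$

Thus Efromovich's factor $2$ is the common value, at $p=2$, of two different thresholds. One governs sequential estimation and the other governs two-stage estimation. The Sobolev scale is the only one in (1.1) for which two stages succeed whenever sequential sampling does. For $p<2$, the number of stages in (1.6) is needed even to attain the order of $n^*$. We also find the exact polynomial price of using a fixed number of stages.

The reasons for (1.6) are as follows. A pilot sample must be affordable for the smoothest class, so it is much too small to estimate the critical coefficients of a rough signal. It reveals only finitely many moments of their empirical distribution.

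- For $p\ge2$, the second moment essentially gives the order of the required sample size. A second sample of nearly that order gives the constant, and a third completes the work.
- The second sample can be omitted only if the pilot estimates the norm in (1.1) itself. This requires $|x|^p$ to be a polynomial of sufficiently low degree.
- For $p<2$, the pilot sees the energy of the signal but not the number of coefficients carrying it. The fewer they are, the smoother the signal is in the sense of (1.1). Each stage must therefore be sized for the sparsest explanation of the data. In the worst case a fraction close to $\kappa/\gamma$ of the logarithmic gap to the final sample size remains after each stage.

Let us describe the closest earlier work. Sharp fixed-sample theory for Besov bodies is due to Donoho and Johnstone (1998), and Zhang (2005) attained their constants adaptively by empirical Bayes methods. We use their minimax Bayes and blockwise ideas. Assigned risk over Sobolev classes is also treated in Efromovich and Pinsker (1989) and, for regression, in Efromovich (2007). We claim no novelty for the case $p=2$.

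Condition (1.5) is what the testing rates of Ingster (1982) and Lepski and Spokoiny (1999) suggest, and its necessity is proved by Efromovich's reduction to testing. Similar restrictions hold for confidence balls [Cai and Low (2006), Robins and van der Vaart (2006)]. Stages have been counted in parametric problems: three-stage procedures were studied by Hall (1981) and Lorden (1983), and an iterated logarithm appears for batched bandits in Perchet, Rigollet, Chassang and Snowberg (2016).

The special role of even exponents, and lower bounds by matching moments, come from estimation of norms [Lepski, Nemirovski and Spokoiny (1999)]. For the related tolerant testing problem see Kania, Manole, Wasserman and Balakrishnan (2025). Priors whose characteristic functions agree on an interval were used by Cai and Jin (2010) and Kotekal and Gao (2024). Those results concern one sample size. Here a single prior must be confused with a different sparse prior at every sample size, and we show that a stable law has this property.

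Section 2 states the theorems and constructs the estimators. Section 3 contains the proofs.

## 2. Multistage filtering with assigned risk

Write $L=\ln(1/\varepsilon)$, and assume throughout that $\varepsilon$ is small. With $\varphi_j$ extended periodically, the statistics

$$
Z_j(n)=n^{-1/2}\int_0^n\varphi_j(t)\,dY(t),\qquad j\ge1,
$$

are independent $N(n^{1/2}\theta_j,1)$ and are sufficient for the first $n$ observations.

Let $X$ have law $G$, and let $\xi$ be an independent standard normal variable. Denote by $B(G)$ the quadratic Bayes risk for estimating $X$ from $X+\xi$, and by $\|G\|_p$ the $L_p$ norm of $X$. Call a function $c\ge0$ on $(0,\infty)$ an *admissible profile* if $\|x^{\alpha+1/2-1/p}c(x)\|_{L_p}\le1$. Set

$$
\rho(c)=\sup_{\|G\|_p\le c}B(G),\qquad 
P_\alpha=\sup_{c\text{ admissible}}\int_0^\infty\rho(c(x))\,dx. \tag{2.1}
$$

The first theorem justifies the benchmark (1.2). It is a variant of the theory of Donoho and Johnstone (1998).

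**THEOREM 2.1.** *Let $\alpha>\kappa$ and $Q$ be given. The minimax MISE over $\mathscr F(\alpha,Q)$ with $\lceil n^*\rceil$ observations is at most $\varepsilon$. Conversely, suppose that a sequential estimator has MISE at most $\varepsilon(1+o(1))$ and satisfies $E_f(\tau/n_\varepsilon)^r\le1+o(1)$ for every $r\ge1$, both uniformly over this class. Then $\liminf n_\varepsilon/n^*\ge1$.*

From now on $\kappa<\gamma<\beta$.

**THEOREM 2.2.** *A sharp sequential estimator exists iff (1.5) holds.*

**THEOREM 2.3.** *Assume (1.5).*

(i) *Let $2\le p\le\infty$. There is a sharp three-stage estimator. There is a sharp two-stage estimator iff $p$ is an even integer and $\beta<\gamma p/(p-1)$. No one-stage estimator is sharp.*

(ii) *Let $p<2$. There is a sharp estimator with $2+\lceil\ln L/\ln(\gamma/\kappa)\rceil$ stages. Conversely, suppose that a $K_\varepsilon$-stage estimator has MISE $O(\varepsilon)$ and $E_f\tau=O(n^*(\alpha,1,\varepsilon))$, uniformly over $\alpha\in[\gamma,\beta]$ and $f\in\mathscr F(\alpha,1)$. Then*
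$$K_\varepsilon\ge(1-o(1))\ln L/\ln(\gamma/\kappa).$$

To describe the price of $K$ stages when $p<2$, put

$$
\Delta=\frac1{2\gamma}-\frac1{2\beta},\qquad \Psi(h)=\frac\kappa\gamma\,\frac{h_+}{1+2\kappa h_+},
$$

$$
H_1(\nu)=\Delta-\nu,\qquad H_{i+1}(\nu)=\Psi(H_i(\nu))-\nu. \tag{2.2}
$$

The function $H_K$ is continuous and strictly decreasing, and it has a unique root $\nu_K>0$.

**THEOREM 2.4.** *Let $p<2$, assume (1.5) and fix $K\ge1$. Consider $K$-stage estimators that satisfy (1.3) and, for each $Q$,*
$$E_f\tau=O(\varepsilon^{-\nu}n^*(\alpha,Q,\varepsilon))$$
*uniformly over $\alpha\in[\gamma,\beta]$ and $f\in\mathscr F(\alpha,Q)$. They exist if $\nu>\nu_K$ and do not exist if $\nu<\nu_K$. Moreover, $\nu_K\asymp(\kappa/\gamma)^K$ as $K\to\infty$.*

For example, if $p=1$, $\gamma=1$ and $\beta=5/4$, then $\nu_1=0.1$ and $\nu_2=0.8-\sqrt{0.59}\approx0.032$. Sharp estimation then takes about $\log_2\ln(1/\varepsilon)$ stages.

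REMARK. Efromovich (1995) defines sharpness with $r=1$. We ask for all $r$ because, for a non-Gaussian prior, the Bayes risk need not be convex in the sample size, so a lottery over sample sizes might undercut (1.2) on average. Among our lower bounds, only the converse in Theorem 2.1 and the two-stage bound in Theorem 2.3(i) use $r>1$.

The rest of the section describes the estimators.

*The multistage estimator.* Under (1.5) we can choose $\omega$ slightly below $1/\beta$, and then a small $\delta>0$, so that

$$
\omega>\frac1{2\gamma},\qquad \frac\kappa{2\beta}+\omega(\gamma-\kappa)>\frac12,\qquad 
\omega\Big(\frac12+\delta\Big)<\frac1{2\beta},\qquad \delta\le q(\gamma-\kappa). \tag{2.3}
$$

Let $J$ be the least power of two not below $\varepsilon^{-\omega}$, and let $T_l=\{j:2^l\le j<2^{l+1}\}$. Define

$$
V_l(n)=\sum_{j\in T_l}\big(1-e^{-n\theta_j^2/4}\big),\qquad 
\hat V_l(n)=\sum_{j\in T_l}\big(1-\sqrt2\,e^{-Z_j^2(n)/2}\big).
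$$

The second sum is an unbiased estimate of the first. Fix an integer $m\ge2$. Let $\hat\alpha(n)$ be the largest $a\in[\gamma,\beta]$ such that

$$
\hat V_l(n)-LJ^{1/2}\le(mn)^{q/2}2^{-lq(a-\kappa)}\quad\text{whenever }2^l<J, \tag{2.4}
$$

and put $\hat\alpha(n)=\gamma$ if there is no such $a$. The preliminary sample sizes are

$$
n_1=\lceil A\varepsilon^{-1-1/(2\beta)}\rceil,\qquad 
n_{i+1}=\max\{n_i,\lceil A\varepsilon^{-1-1/(2\hat\alpha(n_i))}\rceil\},\quad i<k. \tag{2.5}
$$

Take $A=1/m$. Take $k=2$ if $p\ge2$, and $k=1+\lceil\ln L/\ln(\gamma/\kappa)\rceil$ if $p<2$.

One further stage is planned from the first $n=n_k$ observations. Let $\Omega$ be the least power of two exceeding $m^{C_0}$, where $C_0=C_0(p,\gamma,\beta)\ge1$ is fixed in the proof. Let $b$ be the least power of two not below $n\varepsilon/m$. Put $D=\Omega b$, and split the indices below $D$ into blocks
$$I_i=\{j\ge1:ib\le j<(i+1)b\},\qquad 0\le i<\Omega.$$
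By (2.3), $D<J$.

On each block we use a rule $z\mapsto z+g(z)$, where $g$ is a real trigonometric polynomial with arbitrary real frequencies. Its risk is again a trigonometric polynomial:

$$
R(g,\mu)=E(\xi+g(\mu+\xi))^2=1+E(g^2+2g')(\mu+\xi)=\sum_uc_u(g)e^{\mathrm iu\mu}.
$$

By Lemma 3.1 below, there is a finite set $\mathscr G$ of such polynomials, containing $0$ and not depending on $\varepsilon$, such that

$$
\min_{g\in\mathscr G}\int R(g,\mu)\,dG(\mu)\le\rho(\|G\|_p)+1/\Omega\quad\text{whenever }\|G\|_p<\infty. \tag{2.6}
$$

For fixed $n$ and $N$, an unbiased forecast of $R(g,N^{1/2}\theta_j)$ is

$$
\hat R_j(g,N)=\sum_uc_u(g)\exp\{\mathrm iu(N/n)^{1/2}Z_j(n)+u^2N/(2n)\}.
$$

Let $\hat N$ be the least integer $N\in[n,\Omega n]$ for which

$$
N^{-1}\sum_{i<\Omega}\ \min_{g\in\mathscr G}\sum_{j\in I_i}\hat R_j(g,N)\le(1+5/m)\varepsilon, \tag{2.7}
$$

and put $\hat N=\Omega n$ if there is none. Let $g_i$ be the minimizers at $N=\hat N$.

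Take $\hat N$ new observations, so that $\tau=n+\hat N$. Write $Z'_j$ for the statistics computed from the new observations alone. For $j\in I_i$ set

$$
\hat\theta_j=\hat N^{-1/2}\{Z'_j(\hat N)+g_i(Z'_j(\hat N))\}.
$$

For $j\in T_l$ with $2^l\ge D$, use soft thresholding:

$$
\hat\theta_j=n^{-1/2}\operatorname{sgn}(Z'_j(n))\,(|Z'_j(n)|-\lambda_l)_+,\qquad
\lambda_l^2=\begin{cases}2(1+\delta)\ln(2^l/D)+2\ln\Omega,&2^l<J,\\4l,&2^l\ge J.\end{cases} \tag{2.8}
$$

This estimator has $k+1$ stages. We show that it is sharp if $m=m_\varepsilon\to\infty$ slowly enough.

*The two-stage estimator for even $p$.* Take a pilot sample of size $n=\lceil\varepsilon^{-1-1/(2\beta)}/L\rceil$. For $a$ in the grid $\{\gamma+i/L^2:i\ge0\}\cap[\gamma,\beta]$, put $D_a=L\varepsilon^{-1/(2a)}$ and

$$
S(a)=\sum_{j\le D_a}j^{p(a+1/2)-1}\theta_j^p,\qquad S_0(a)=\sum_{D_a<j\le D_\gamma}\theta_j^2.
$$

Unbiased estimates $\hat S(a)$ and $\hat S_0(a)$ are obtained by replacing each power $\theta_j^i$ by $n^{-i/2}\mathrm{He}_i(Z_j(n))$, where $\mathrm{He}_i$ is the Hermite polynomial. Set

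$$
\hat Q(a)=\big[(\hat S(a)_++1/L)/(1-1/L)\big]^{2/p}.
$$

Call $a$ *accepted* if $\hat S_0(a)\le\varepsilon L^{-\gamma}$; the point $\gamma$ is always accepted. Let $\hat a$ minimize $n^*(a,\hat Q(a),\varepsilon)$ over the accepted points. Let $\hat N$ be this minimum, truncated at $\varepsilon^{-2-1/(2\gamma)}$ and rounded up.

Define $\tilde Q$ by $n^*(\hat a,\tilde Q,\varepsilon)=\hat N$, and consider the members of $\mathscr F(\hat a,\tilde Q)$ supported on $j\le D_{\hat a}$. Estimate the coefficients $j\le D_{\hat a}$ from $\hat N$ new observations by a minimax estimator for this finite-dimensional class, with values in its convex hull. Estimate the remaining coefficients by zero.

## 3. Proofs

The letters $C$ and $c$ denote positive constants, except where $c$ is explicitly a profile or an argument of $\rho$. "With high probability" means with probability tending to one. In lower bounds we allow noninteger sample sizes, by embedding the random walks $n^{1/2}Z_j(n)$ in independent Brownian motions with drifts $\theta_j$.

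For $f\in\mathscr F(\alpha,Q)$ we have, using Hölder's inequality if $p>2$,

$$
\sum_{j\in T_l}|\theta_j|^q\le Q^{q/2}2^{-lq(\alpha-\kappa)}. \tag{3.1}
$$

Soft thresholding at level $\lambda$ of an $N(\mu,1)$ variable has risk at most

$$
e^{-\lambda^2/2}+(1+\lambda^2)\min(\mu^2,1) \tag{3.2}
$$

[see Donoho and Johnstone (1994)]. We also use the elementary inequalities

$$
\tfrac15\min(\mu^2,1)\le1-e^{-\mu^2/4}\le\min(\mu^2,1)\le|\mu|^q. \tag{3.3}
$$

**LEMMA 3.1.** (a) *$B$ is concave and $B<1$. If $G$ has at most $M$ support points, then $B(G)\le1-2/(\pi M^2)$. There are symmetric compactly supported laws with $B$ arbitrarily close to $1$.*

(b) *The supremum defining $\rho(c)$ is attained at a symmetric law. The function $\rho$ is continuous and nondecreasing, with $\rho(0)=0$ and $\rho(\infty)=1$. A finite set $\mathscr G$ satisfying (2.6) exists.*

(c) *$P_\alpha$ is finite, positive and continuous in $\alpha>\kappa$. It is attained at a nonincreasing unbounded profile.*

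PROOF. (a) Let $v$ be the density of $X+\xi$. The Bayes rule is $z+v'(z)/v(z)$, and $B(G)=1-\int(v')^2/v$ by Brown's identity. Trigonometric polynomials are dense in $L_2(v)$, so

$$
B(G)=\inf_g\int R(g,\mu)\,dG(\mu).
$$

Hence $B$ is concave and weakly upper semicontinuous. Next,
$$\int(v')^2/v\ge\Big(\int|v'|\Big)^2\ge4\max v^2,$$
and an atom of mass at least $1/M$ gives $\max v\ge(2\pi)^{-1/2}/M$. Finally, the van Trees inequality gives $B\ge(1+\pi^2/c^2)^{-1}$ for the squared cosine density on $[-c,c]$.

(b) The set $\{\|G\|_p\le c\}$ is weakly compact, so the supremum is attained. By concavity, symmetrization does not decrease $B$. Adding noise does not decrease a Bayes risk, and therefore

$$
\rho(\lambda c)\ge\lambda^2\rho(c),\qquad 0<\lambda\le1. \tag{3.4}
$$

Taking $e^{-\lambda^2/2}=c^q$ in (3.2) gives

$$
\rho(c)\le Cc^q\ln(e/c),\qquad c\le1. \tag{3.5}
$$

Monotonicity, (3.4), (3.5) and part (a) give continuity and the limits.

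Choose $c_1<\dots<c_M$ so that the values $\rho(c_i)$ cut $[0,1]$ into pieces shorter than $1/(2\Omega)$. Each compact set $\{\|G\|_p\le c_i\}$ is covered by finitely many of the open sets
$$\Big\{G:\int R(g,\mu)\,dG<\rho(c_i)+1/(2\Omega)\Big\}.$$
The polynomials $g$ that occur, together with $g=0$ for the case $\|G\|_p>c_M$, form $\mathscr G$.

(c) The weight $x^{\alpha+1/2-1/p}$ is increasing, so decreasing rearrangement preserves admissibility. A nonincreasing admissible profile satisfies $c(x)\le Cx^{-\alpha-1/2}$. Since $q(\alpha+1/2)>1$, (3.5) gives an integrable majorant for $\rho(c(x))$, locally uniformly in $\alpha$. Thus $0<P_\alpha<\infty$. Helly's theorem, Fatou's lemma and dominated convergence give an extremal profile.

Restricting such a profile to $[1/M,M]$ loses little when $M$ is large. After multiplication by $M^{-|\alpha-\alpha'|}$, the restricted profile is admissible for $\alpha'$. Together with (3.4), this proves continuity.

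For $p=\infty$ the profile $x^{-\alpha-1/2}$ is extremal. For $p<\infty$, suppose that an extremal profile is bounded by $c_0$. Choose $c_1$ with $\rho(c_1)>\rho(c_0)$, and replace the profile by $c_1$ on $(0,h)$. The gain is at least $h(\rho(c_1)-\rho(c_0))$. By (3.4), rescaling to restore admissibility costs $O(h^{p(\alpha+1/2)})=o(h)$. This contradicts extremality. □

**LEMMA 3.2.** *Fix finitely many laws $G_i$. Let $X_1,\dots,X_d$ be independent, $d_i$ of them with law $G_i$, and let them be observed in independent standard normal noise. For each $\eta>0$, uniformly over estimators,*

$$
P\Big\{\sum_j(\hat X_j-X_j)^2\le\sum_id_iB(G_i)-\eta d\Big\}\to0\quad\text{as }d\to\infty.
$$

PROOF. Let $Z=X+\xi$. As $\lambda\downarrow0$, the continuous functions
$$a\mapsto\lambda^{-1}E\{1-e^{-\lambda(a-X)^2}\mid Z\}$$
increase to $E\{(a-X)^2\mid Z\}$. Each tends to $1/\lambda$ as $|a|\to\infty$. By Dini's theorem on a sufficiently large interval, their infima increase to $\operatorname{Var}(X\mid Z)$. By monotone convergence, there is a $\lambda>0$ such that, for every $G_i$,

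$$
E\sup_aE\{e^{-\lambda(a-X)^2}\mid Z\}\le e^{-\lambda(B(G_i)-\eta/2)}.
$$

The coordinates are independent a posteriori. Markov's inequality applied to $\exp\{-\lambda\sum(\hat X_j-X_j)^2\}$ now bounds the probability by $e^{-\lambda\eta d/2}$. □

PROOF OF THEOREM 2.1. For a sample size $N$, put $d=(NQ)^{1/(2\alpha+1)}$. Then

$$
P_\alpha d/N=\varepsilon\,(n^*/N)^{2\alpha/(2\alpha+1)}. \tag{3.6}
$$

For $b>0$ and $c_1,c_2,\dots\ge0$,

$$
\big\|\big((ib)^{\alpha+1/2-1/p}b^{1/p}c_i\big)_{i\ge1}\big\|_{\ell_p}\le(NQ)^{1/2}
\quad\text{implies}\quad b\sum_{i\ge1}\rho(c_i)\le P_\alpha d. \tag{3.7}
$$

Indeed, the profile equal to $c_i$ on $((i-1)b/d,\,ib/d]$ is then admissible.

Given a prior on $\mathscr F(\alpha,Q)$, let $G_j$ be the law of $N^{1/2}\theta_j$. Its Bayes risk is at most $N^{-1}\sum_jB(G_j)$, which is at most $P_\alpha d/N$ by (3.7) with $b=1$. The class is compact by (3.1), so the minimax theorem proves the first assertion. The same bound holds for the finite-dimensional subclasses used in Section 2.

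For the converse we introduce *step priors*. Take $0\le x_0<\dots<x_M$ and laws $G_1,\dots,G_M$. Let the $N^{1/2}\theta_j$ be independent, with law $G_i$ if $x_{i-1}<j/d\le x_i$, and let all other coefficients vanish. The *value* of the prior is $P'=\sum_i(x_i-x_{i-1})B(G_i)$. Its *norm* is $\|x^{\alpha+1/2-1/p}c(x)\|_{L_p}$, where $c=\|G_i\|_p$ on $(x_{i-1},x_i]$ and $c=0$ elsewhere.

If the norm is less than $1$, then $f\in\mathscr F(\alpha,Q)$ with high probability. This follows from the law of large numbers, and is immediate if $p=\infty$. If the norm is merely finite, the same holds with a larger radius. On the event $\{\tau\le N\}$ an estimator depends only on $N$ observations, so Lemma 3.2 gives

$$
P\{\tau\le N,\ \|\hat f-f\|^2\le(P'-\eta)d/N\}\to0\quad\text{for each }\eta>0. \tag{3.8}
$$

Approximate the extremal profile from below by a step function, use maximizing laws, and contract the $x$-axis slightly. This gives step priors with norm less than $1$ and value arbitrarily close to $P_\alpha$.

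Suppose that $\liminf n_\varepsilon/n^*<\lambda<1$, and put $N=\lambda n^*$. Along a subsequence, Markov's inequality with arbitrarily large $r$ shows that $\tau\le N$ with high probability. Then (3.6) and (3.8) contradict the bound on the MISE. □

PROOF OF THEOREM 2.2. Sufficiency is part of Theorem 2.3. Suppose that $\beta\ge2\gamma-\kappa$ and that a sharp estimator exists. Put $d=\varepsilon^{-1/(2\beta)}$, $N=d/\varepsilon$ and $D=\lceil d^2\rceil$. The zero signal lies in $\mathscr F(\beta,Q)$ for every $Q$, so

$$
E_0\tau=o(\varepsilon^{-1-1/(2\beta)}). \tag{3.9}
$$

Hence, for each $\eta>0$, the event $\{\tau\le\eta N,\ \|\hat f\|^2\le2\varepsilon\}$ has probability at least $1/2-o(1)$ under $f=0$.

Let $\pi_0=1/d$ if $p\le2$, and $\pi_0=1$ otherwise. For $D\le j<2D$, let the $\theta_j$ be independent, equal to $\pm10(\pi_0dN)^{-1/2}$ with probability $\pi_0/2$ each and zero otherwise. All other coefficients vanish. With high probability,
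$$\|f\|^2\ge81\varepsilon,\qquad \|\theta\|_\gamma^2\le Cd^{4\gamma-2\kappa-2\beta}\le C.$$
For $\eta\le1$, the likelihood ratio of this mixture at time $\eta N$ has second moment

$$
\big[1+\pi_0^2\{\cosh(100\eta/(\pi_0d))-1\}\big]^D\le e^{C\eta^2}
$$

under $f=0$. For small $\eta$, the event above therefore has probability at least $1/3$ under the mixture. The maximal MISE over $\mathscr F(\gamma,C)$ is then at least $(1/3-o(1))(9-\sqrt2)^2\varepsilon$, contradicting (1.3). □

The next lemma describes the progress made by one step of (2.5). Let $\Gamma$ be the event that
$$|\hat V_l(n_i)-V_l(n_i)|\le LJ^{1/2}\quad\text{for all }i<k\text{ and }2^l<J.$$
The $n_i$ take at most $\varepsilon^{-C}$ values. Hoeffding's inequality and a union bound over those values give $P_f(\Gamma^c)\le e^{-cL^2}$. We want to establish

$$
V_l(n_k)\le m^{-1}n_k\varepsilon\,(D/2^l)^\delta\quad\text{whenever }D\le2^l<J. \tag{3.10}
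$$

**LEMMA 3.3.** *Let $m\le2L$ and $A\ge1/m$. Let $f\in\mathscr F(\alpha,Q)$ with $\alpha\in[\gamma,\beta]$ and $Q\le m$. On $\Gamma$ we have $\hat\alpha(n_i)\ge\alpha$ for $i<k$. If, in addition, (3.10) fails for some $D\ge1$, then*

$$
D^{2a_i}\le m(2m)^{2/q}\,\varepsilon^{-1}(D/d_i)^{2\kappa},\qquad i\le k, \tag{3.11}
$$

*where $d_i=n_i\varepsilon$, $a_i=\hat\alpha(n_i)$ for $i<k$, and $a_k=\gamma$.*

PROOF. By (3.1) and (3.3),
$$V_l(n)\le(mn)^{q/2}2^{-lq(\alpha-\kappa)}.$$
So on $\Gamma$ the value $a=\alpha$ satisfies (2.4). Consequently $\hat\alpha(n_i)\ge\alpha$, and $\hat\alpha(n_i)$ itself satisfies (2.4).

Let (3.10) fail at level $l$. Since $V_l(n)/n$ is nonincreasing in $n$, for all $i\le k$ we have

$$
V_l(n_i)>m^{-1}d_i(D/2^l)^\delta\ge m^{-1}d_1J^{-\delta}\ge4LJ^{1/2}.
$$

The last step uses the third inequality in (2.3). Thus for $i<k$ the left side of (2.4) is at least $V_l(n_i)/2$, and

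$$
\frac{d_i}{2m}\Big(\frac D{2^l}\Big)^\delta
\le\Big(\frac{md_i}\varepsilon\Big)^{q/2}2^{-lq(a_i-\kappa)}
\le\Big(\frac{md_i}\varepsilon\Big)^{q/2}D^{-q(a_i-\kappa)}\Big(\frac D{2^l}\Big)^\delta.
$$

For $i=k$ the same chain follows from the bound on $V_l(n)$ at the start of the proof. Raising it to the power $2/q=1+2\kappa$ gives (3.11). □

The lower bounds for $p<2$ rest on two further lemmas.

**LEMMA 3.4.** *Let $p<s<2$. For every $U>0$ there is a law $G_U$ whose characteristic function equals $e^{-|u|^s}$ on $[-U,U]$ and for which $\int|x|^p\,dG_U\le CU^{s-p}$.*

PROOF. Write $|u|^s=c_s\int(1-\cos ux)|x|^{-1-s}dx$. For $0<\eta<1$ put

$$
v(x)=c_s\max(|x|,\eta)^{-1-s},\qquad 
\psi_\eta(u)=\int(1-\cos ux)\big(c_s|x|^{-1-s}-v(x)\big)\,dx.
$$

On $[-2,2]$, the function $\psi_\eta$ and its first three derivatives are $O(\eta^{2-s})$. Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define

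$$
w(x)=-(2\pi)^{-1}\int\chi(u)\psi_\eta(u)\cos(ux)\,du.
$$

Integration by parts gives $|w(x)|\le C\eta^{2-s}(1+|x|)^{-3}$, whereas $v(x)\ge c_s(1+|x|)^{-3}$. Fix $\eta$ so small that $v+w\ge0$. By Fourier inversion and $\psi_\eta(0)=0$,

$$
\psi(u):=\int(1-\cos ux)(v+w)(x)\,dx=|u|^s-(1-\chi(u))\psi_\eta(u).
$$

Since $v+w$ is integrable, $\psi$ is the bounded exponent of a compound Poisson law. It equals $|u|^s$ on $[-1,1]$.

Let $G_U$ have characteristic function $\phi_U(u)=\exp\{-U^s\psi(u/U)\}$. Then

$$
\int|x|^p\,dG_U=c_p\int\frac{1-\phi_U(u)}{|u|^{1+p}}\,du\le c_pU^{s-p}\int\frac{\psi(u)}{|u|^{1+p}}\,du.
$$

The last integral is finite because $s>p$ and $\psi$ is bounded. □

**LEMMA 3.5.** *Let $p<2$ and $0<\kappa'<\kappa$. Define $\Psi'$, $H_i'$ and $\nu_K'$ as in (2.2), with $\kappa'$ in place of $\kappa$. There is a constant $C_1$ such that the following holds for small $\varepsilon$. If $K\le L^{1/2}$, $\nu\ge0$, and a $K$-stage estimator satisfies*

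$$
E_f\|\hat f-f\|^2\le L^{1/2}\varepsilon,\qquad E_f\tau\le L\varepsilon^{-\nu-1-1/(2\alpha)} \tag{3.12}
$$

*for all $\alpha\in[\gamma,\beta]$ and $f\in\mathscr F(\alpha,1)$, then $\nu+C_1L^{-1}\ln L>\nu'_K$.*

PROOF. Put $s=p(1+2\kappa')$, which lies in $(p,2)$. Let $D=\lfloor(L^{C_2}\varepsilon)^{-1/(2\gamma)}\rfloor$, with $C_2$ chosen below, and let $N=D/(L\varepsilon)$. We consider priors under which $\theta_j=N^{-1/2}X_j$ for $D\le j<2D$, with i.i.d. $X_j$, and all other coefficients vanish.

Under $\Pi$, the $X_j$ have characteristic function $e^{-|u|^s}$. Under $\Pi_h$, for $0\le h\le\Delta$, they have the law $G_U$ of Lemma 3.4 with $U=L\varepsilon^{h/2}$. Put $\alpha(h)=\gamma(1+2\kappa'h)$, and note that
$$\gamma\le\alpha(h)\le\gamma+(\kappa/\beta)(\beta-\gamma)\le\beta.$$

First we check that $\Pi_h$ is concentrated on a smoother class. By Markov's inequality, with $\Pi_h$-probability at least $1-1/L$ we have $\sum|X_j|^p\le CLDU^{s-p}$. Choose $C_2>1+2/p+4\kappa'$. On this event,

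$$
\|\theta\|^2_{\alpha(h)}\le L^{C_2}\varepsilon^{1+2\kappa'h}D^{2\alpha(h)}\le1. \tag{3.13}
$$

The stable law has a finite $p$th moment, so in the same way $\Pi\{\|\theta\|_\gamma\le1\}\ge1-1/L$.

Next we check that $\Pi$ and $\Pi_h$ cannot be distinguished at time $t=N\varepsilon^h$. We have $Z_j(t)=\varepsilon^{h/2}X_j+\xi_j$. Its characteristic functions under the two priors agree on $[-L,L]$ and are bounded by $e^{-u^2/2}$. The two densities therefore differ by at most $e^{-L^2/2}$. Both laws have $p$th absolute moment at most $CL^2$. Splitting the line at $|z|=e^{L^2/4}$ bounds their total variation distance by $e^{-cL^2}$. After summing over the $D$ coordinates, the distance between the laws of all data up to time $t$ is less than $1/L$.

Now suppose that $\bar\nu=\nu+C_1L^{-1}\ln L\le\nu_K'$. The numbers $h_i=H_i'(\bar\nu)$, $i\le K$, then lie in $[0,\Delta]$. Indeed $h_K\ge0$, and a negative term would make all later terms negative. Put $t_i=N\varepsilon^{h_i}\le N$. We have

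$$
\Psi'(h)=\frac1{2\gamma}-\frac1{2\alpha(h)},\qquad N\ge L^{-C}\varepsilon^{-1-1/(2\gamma)}.
$$

Hence, for sufficiently large $C_1$,

$$
t_1\ge L^2\varepsilon^{-\nu-1-1/(2\beta)},\qquad t_{i+1}\ge L^2\varepsilon^{-\nu-1-1/(2\alpha(h_i))}.
$$

The law of $n_1$ does not depend on $f$, so (3.12) gives $P(n_1>t_1)\le1/L$. The event $\{n_i\le t_i,\ n_{i+1}>t_{i+1}\}$ is determined by the randomization and the data up to time $t_i$. Under $\Pi_{h_i}$ its probability is at most $2/L$, by (3.12), (3.13) and $n_{i+1}\le\tau$. Under $\Pi$ its probability is therefore at most $3/L$.

It follows that, under $\Pi$, $\tau\le t_K\le N$ with probability at least $1-3K/L$. The stable law has positive Bayes risk, so Lemma 3.2 shows that, with high probability,
$$\|\hat f-f\|^2\ge cD/N=cL\varepsilon\quad\text{and}\quad f\in\mathscr F(\gamma,1).$$
This contradicts (3.12). □

We also record the order of $\nu_K$. Put $\lambda=\kappa/\gamma<1$. The map $\Psi$ is nondecreasing and $\lambda$-Lipschitz, so for $\nu\ge0$
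$$H_K(0)-\nu/(1-\lambda)\le H_K(\nu)\le H_K(0)-\nu.$$
Also $1/H_{i+1}(0)=(1/H_i(0)+2\kappa)/\lambda$. Therefore

$$
\nu_K\asymp H_K(0)\asymp(\kappa/\gamma)^K. \tag{3.14}
$$

PROOF OF THEOREM 2.3. There are four steps.

*Step 1. The multistage estimator is sharp.* Fix $m$, and let $f\in\mathscr F(\alpha,Q)$ with $\alpha\in[\gamma,\beta]$ and $Q\le m$. All bounds in this step are uniform in such $f$, $\alpha$ and $Q$.

We first show that (3.10) holds on $\Gamma$ with $D=\Omega b$. Suppose not, and put $y_i=\ln(D/d_i)$. Then $y_i\ge y_k\ge\ln(\Omega/m)>0$ and $y_1\le\ln J\le L/\beta$. From (3.11) and $d_{i+1}\ge m^{-1}\varepsilon^{-1/(2a_i)}$ we obtain

$$
y_{i+1}\le C\ln m+(\kappa/\gamma)y_i.
$$

Our choice of $k$ gives $(\kappa/\gamma)^{k-1}L\le1$. Hence $y_k\le C'\ln m$, where $C'$ depends only on $p,\gamma,\beta$. This is impossible if we take $C_0=C'+1$.

Now condition on the first $n$ observations, and suppose that $\Gamma$ holds. By (3.2), (3.3), (3.10) and $b\le2n\varepsilon/m$, the levels with $D\le2^l<J$ contribute at most

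$$
n^{-1}\sum_{2^l\ge D}(D/2^l)^\delta\{b+5(1+\lambda_l^2)n\varepsilon/m\}\le C\varepsilon m^{-1}\ln m \tag{3.15}
$$

to the risk; in this sum $\lambda_l$ is given by the first line of (2.8). By (3.1)–(3.3), the levels with $2^l\ge J$ contribute at most

$$
Cn_1^{-1}+Cm^{q/2}Ln_1^{-q\kappa}J^{-q(\gamma-\kappa)}=O(\varepsilon^{1+c}). \tag{3.16}
$$

Here we used $q(\kappa+1/2)=1$ and the second inequality in (2.3).

It remains to treat $j<D$. For $N\le\Omega n$, the forecasts $\hat R_j(g,N)$ are bounded by a constant depending on $m$. Let $\Gamma'$ be the event that
$$\Big|\sum_{j\in I_i}\{\hat R_j(g,N)-R(g,N^{1/2}\theta_j)\}\Big|\le LJ^{1/2}$$
for all $i<\Omega$, $g\in\mathscr G$ and integers $N\in[n,\Omega n]$. Hoeffding's inequality and a union bound, which includes all possible values of $n$, give $P_f(\Gamma'^c)\le e^{-c_mL^2}$. On $\Gamma'$, for every $N$ and every choice of block rules, the forecast risk differs from the true risk by at most $\Omega LJ^{1/2}/n\le\varepsilon/m$.

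Let $G_i$ be the empirical law of $N^{1/2}\theta_j$, $j\in I_i$. The numbers $c_i=\|G_i\|_p$, $1\le i<\Omega$, satisfy the hypothesis of (3.7). Use $g=0$ on $I_0$ and (2.6) on the other blocks. The best true risk at sample size $N\ge n$ is then at most

$$
N^{-1}\{P_\alpha(NQ)^{1/(2\alpha+1)}+2b\}\le\varepsilon(n^*/N)^{2\alpha/(2\alpha+1)}+4\varepsilon/m.
$$

So on $\Gamma'$, (2.7) holds for every $N\in[n,\Omega n]$ with $N\ge n^*$. It also holds for $N=\Omega n$, where the rule $g=0$ has risk at most $b/n\le\varepsilon$. Consequently $\hat N\le\max(n,\lceil n^*\rceil)$, and the selected rules have true risk at most $(1+6/m)\varepsilon$.

The event $\Gamma\cap\Gamma'$ is determined before the last stage. On it, the conditional MISE is at most $\varepsilon(1+Cm^{-1}\ln m)$. By the first assertion of Lemma 3.3, we also have on it

$$
\tau\le n^*(\alpha,Q,\varepsilon)+3m^{-1}\varepsilon^{-1-1/(2\alpha)}.
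$$

For $\varepsilon$ below some $\varepsilon_m$, these bounds hold, the complement of $\Gamma\cap\Gamma'$ has probability at most $\varepsilon^m$, the conditional MISE is always at most $\varepsilon^{-1}$, and always $\tau\le\varepsilon^{-2-1/(2\gamma)}$. Let $m=m_\varepsilon\to\infty$ so slowly that $\varepsilon<\varepsilon_{m_\varepsilon}$. Since $P_\alpha$ is bounded away from zero on $[\gamma,\beta]$, (1.3) and (1.4) follow.

*Step 2. The two-stage estimator is sharp if $p$ is even and $\beta<\gamma p/(p-1)$.* Write $w_j=j^{p(a+1/2)-1}$ and $\bar w=\max_{j\le D_a}w_j$. The assumption on $\beta$ gives

$$
\bar wD_a^{1/2}n^{-p/2}\le L^C\varepsilon^{p/(4\beta)-(p-1)/(4\gamma)}\le\varepsilon^c.
$$

We have $\operatorname{Var}\mathrm{He}_p(\mu+\xi)\le C(1+\mu^{2p-2})$, and
$$\sum_jw_j^2\theta_j^{2p-2}\le\bar w^{2/p}S(a)^{2-2/p}.$$
Therefore, after decreasing $c$,

$$
\operatorname{Var}\hat S(a)\le C\{\bar w^2D_an^{-p}+\bar w^{2/p}n^{-1}S(a)^{2-2/p}\}\le C\varepsilon^c(1+S(a))^2.
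$$

Since $\beta<2\gamma$, we also have

$$
\operatorname{Var}\hat S_0(a)\le4S_0(a)/n+2D_\gamma/n^2\le C\varepsilon^c(\varepsilon+S_0(a))^2.
$$

A polynomial of degree at most $p$ in Gaussian variables deviates from its mean by more than $t$ standard deviations with probability at most $C\exp(-ct^{2/p})$ [Janson (1997), Theorem 6.7]. Take $t=L^p$. Outside an event of probability $e^{-cL^2}$, every grid point satisfies

$$
|\hat S(a)-S(a)|\le(1+S(a))/L,\qquad|\hat S_0(a)-S_0(a)|\le(S_0(a)+\varepsilon L^{-\gamma})/4. \tag{3.17}
$$

The exceptional event is negligible, because $\tau$ and the loss are bounded by powers of $1/\varepsilon$.

Assume (3.17). Let $f\in\mathscr F(\alpha,Q)$, and let $a$ be the largest grid point not exceeding $\alpha$. By (3.1), $\sum_{j>D_a}\theta_j^2\le CQL^{-2\gamma}\varepsilon$, so $a$ is accepted. Also $S(a)\le Q^{p/2}$, so $\hat Q(a)\le Q+o(1)$. Continuity of $P_\alpha$ and $|\alpha-a|\le L^{-2}$ give
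$$\hat N\le(1+o(1))\,n^*(\alpha,Q,\varepsilon).$$
The pilot has size $o(n^*)$, and (1.4) follows.

Furthermore, the truncation of $\hat N$ is inactive, and $S(\hat a)^{2/p}\le\hat Q(\hat a)\le\tilde Q$. By the proof of Theorem 2.1, the coefficients $j\le D_{\hat a}$ are estimated with risk at most $\varepsilon$. Acceptance and (3.17) give $S_0(\hat a)\le2\varepsilon L^{-\gamma}$, and the energy beyond $D_\gamma$ is $O(\varepsilon L^{-2\gamma})$. This proves (1.3).

*Step 3. In the other cases with $p\ge2$, no two-stage estimator is sharp.* We can choose an even integer $M$ such that

$$
\beta\ge\gamma M/(M-1),\qquad p\notin\{2,4,\dots,M-2\}. \tag{3.18}
$$

Take $M=p$ if $p$ is even, and take $M$ large otherwise. We construct two step priors, one within the class and one harder than the class, whose difference has vanishing moments of order less than $M$.

Let $c(x)$ be the extremal profile of Lemma 3.1(c) for $\alpha=\gamma$. It is unbounded, so it has a continuity point $x_*$ with
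$$\rho(c(x_*))>1-\frac2{\pi(M+2)^2}.$$
Let $G$ be a symmetric law attaining $\rho(c(x_*))$. By Lemma 3.1(a), its support contains at least $M/2+1$ positive points.

By (3.18) and Descartes' rule of signs, the functions $1,x^2,\dots,x^{M-2},|x|^p$ are linearly independent on these points. (Omit $|x|^p$ here and below if $p=\infty$.) Their Gram matrix with respect to $G$ on a large symmetric interval is therefore invertible.

Choose a symmetric compactly supported law $G^*$ with $B(G^*)>B(G)$, and let $\delta_0$ be the point mass at zero. By invertibility there is a bounded, even, compactly supported function $w$ such that

$$
\int x^{2i}w\,dG=\int x^{2i}\,d(G^*-\delta_0)\quad(0\le i<M/2),\qquad\int|x|^pw\,dG=0.
$$

For small $\zeta>0$,

$$
G_0=(1-\zeta+\zeta w)G+\zeta\delta_0,\qquad G_1=(1-\zeta)G+\zeta G^*
$$

are symmetric probability laws. They have three properties:

- $\|G_0\|_p\le c(x_*)$ and $\|G_1\|_p<\infty$.
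- $B(G_1)>\rho(c(x_*))$, by concavity.
- $G_1-G_0$ has compact support, and its moments $\mu_i$ vanish for $i<M$.

For small $h$ we have $hB(G_1)>\int_{x_*-h}^{x_*}\rho(c(x))\,dx$. Define step priors $\Pi_0$ and $\Pi_1$, with $\alpha=\gamma$ and $Q=1$, by using $G_0$ and $G_1$ respectively on $(x_*-h,x_*]$. Elsewhere let both use the maximizing laws for a sufficiently fine lower step approximation of $c$. After a slight contraction of the $x$-axis, $\Pi_0$ has norm less than $1$, while $\Pi_1$ has finite norm and value $P'>P_\gamma$. Use these priors with $N=(1+\eta)n^*(\gamma,1,\varepsilon)$, where $1<1+\eta<P'/P_\gamma$.

Suppose that a two-stage estimator is sharp. By (3.9), there is a $t=o(\varepsilon^{-1-1/(2\beta)})$ such that $n_1\le t$ with high probability. By (1.4) with arbitrarily large $r$, the event $\{n_1\le t,\ \tau\le N\}$ has high probability under $\Pi_0$. This event is determined by the randomization and the data up to time $t$.

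Put $\sigma^2=t/N=o(\varepsilon^\Delta)$. Let $v_i$ be the density of $\sigma X+\xi$ when $X$ has law $G_i$, and let $\phi$ be the standard normal density. By symmetry,
$$v_0(z)\ge\phi(z)\int e^{-\sigma^2x^2/2}\,dG_0(x)\ge\phi(z)/2.$$
The Hermite expansion then gives

$$
\int\frac{(v_1-v_0)^2}{v_0}\le2\sum_{i\ge M}\frac{\sigma^{2i}\mu_i^2}{i!}=O(\sigma^{2M}).
$$

The two priors differ in $O(\varepsilon^{-1/(2\gamma)})$ coordinates, and the first condition in (3.18) says that $M\Delta\ge1/(2\gamma)$. Hence the $\chi^2$ distance between the laws of the data up to time $t$ tends to zero.

It follows that $\tau\le N$ with high probability under $\Pi_1$ as well. By (3.6) and (3.8), the loss under $\Pi_1$ exceeds $(1+\eta')\varepsilon$ with high probability, for some $\eta'>0$. Also $f\in\mathscr F(\gamma,Q')$ with high probability, for a fixed $Q'$. This contradicts (1.3).

A one-stage estimator is never sharp. The law of its $\tau$ does not depend on $f$, so (3.9), (3.6) and (3.8) contradict (1.3).

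*Step 4. The lower bound in* (ii). Fix $\kappa'\in(0,\kappa)$. The assumptions imply (3.12) with $\nu=0$. By Lemma 3.5 and by (3.14) for $\kappa'$, either $K_\varepsilon>L^{1/2}$ or
$$(\kappa'/\gamma)^{K_\varepsilon}\le CL^{-1}\ln L.$$
Thus $\liminf K_\varepsilon/\ln L\ge1/\ln(\gamma/\kappa')$. Let $\kappa'\uparrow\kappa$. □

PROOF OF THEOREM 2.4. The order of $\nu_K$ is given by (3.14). For nonexistence we may assume that $0\le\nu<\nu_K$. Then $H_K(\nu)>0$, so $\nu<\nu_K'$ when $\kappa'$ is close to $\kappa$. Lemma 3.5 excludes the required estimator.

Now let $\nu>\nu_K$. Use (2.5) with $m=\lceil L\rceil$, $A=\varepsilon^{-\nu}$ and $k=K$. The number $n=n_K$ is known after $K-1$ stages. Let the last stage consist of $n$ new observations, so that $\tau\le2n$. By Lemma 3.3, $\tau=O(\varepsilon^{-\nu}n^*)$ on $\Gamma$.

Put $D=n\varepsilon/L$. On levels with $2^l<\min(D,J)$ use $\hat\theta_j=n^{-1/2}Z_j'(n)$, which contributes at most $2\varepsilon/L$ to the risk. On the other levels use (2.8) with $\Omega=1$. If (3.10) holds, then the calculations in (3.15), with $b$ replaced by $D$, and in (3.16) show that the conditional MISE is $o(\varepsilon)$. The complement of $\Gamma$ is negligible as before. It remains to prove (3.10) on $\Gamma$.

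Suppose that it fails along a sequence $\varepsilon\to0$, for some signals in $\mathscr F(\gamma,Q)$ and some outcomes in $\Gamma$. Write $D=\varepsilon^{-v}$ and $D/d_i=\varepsilon^{-h_i}$. Pass to a subsequence on which $v$, the $h_i$ and the $a_i$ converge, and denote the limits by the same letters. Then $h_1\ge\dots\ge h_K=0$, and (3.11) becomes
$$2a_iv\le1+2\kappa h_i.$$
The case $i=K$ gives $v\le1/(2\gamma)$. By (2.5), we get $h_1\le\Delta-\nu$ and

$$
h_{i+1}\le v-\frac1{2a_i}-\nu\le\frac{2\kappa vh_i}{1+2\kappa h_i}-\nu\le\Psi(h_i)-\nu.
$$

Since $\Psi$ is nondecreasing, $0=h_K\le H_K(\nu)<0$, a contradiction. □
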